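# Enumerating and Testing Answers under Non-Horn Guarded Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend constant-delay enumeration for ontology-mediated queries (OMQs) to ontologies with disjunction and negation. Our main result concerns ontologies in uGF, the part of the guarded fragment that is invariant under disjoint unions. Suppose that every conjunctive query (CQ) has a Datalog rewriting under the ontology. Then the complete answers and both kinds of minimal partial answers to acyclic and free-connex acyclic CQs can be enumerated with constant delay, after deterministic preprocessing in almost linear time. If all arities are at most two, no other uGF ontology has this property, unless sparse linear equations over some prime field can be solved in almost linear time.

We also classify the testing of a single answer, for ontologies in the guarded negation fragment and unions of CQs that may have self-joins. Assume that hypercliques cannot be detected in almost linear time. Then a Datalog-rewritable OMQ can be tested in almost linear time if and only if it is equivalent to a weakly acyclic OMQ with a guarded ontology. Over binary data schemas, and under both assumptions, Datalog-rewritability is necessary as well.

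## 1 Introduction

An ontology-mediated query (OMQ) combines a database query with a logical theory, the ontology. It asks for the answers that hold in every model of the data and the theory. On large databases, polynomial time evaluation is often not enough. One would like to read the data about once and then produce the answers with constant delay.

For a conjunctive query (CQ) without an ontology, this is possible if the query is acyclic and free-connex acyclic [4]. Lutz and Przybyłko [23] proved the same in the presence of guarded tuple-generating dependencies (TGDs). They also introduced *minimal partial answers*, in which wildcards stand for unnamed objects, and showed how to enumerate them with constant delay. Functional roles were added in [24].

All these ontologies are Horn, and the algorithms start by computing a part of the chase. Standard languages such as the description logic $\mathcal{ALC}$ and the guarded fragment (GF) are not Horn, and query evaluation for them is coNP-hard in general. Much is known about the cases that are tractable or can be rewritten into Datalog [13, 21, 25]. But a Datalog rewriting may build relations of quadratic or larger size, and we know of no enumeration theorem of the above kind for these languages.

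The main aim of this paper is to find out which non-Horn ontologies admit such a theorem. We allow *almost linear* preprocessing, that is, time $\|D\|^{1+o(1)}$ on a database $D$. Rewritability of the single OMQ at hand is not sufficient.

**Example 1.1.** Take the $\mathcal{ALC}$ axiom $\exists R.\exists R.\exists R.\neg A\sqsubseteq A$, the query $A(x)$, and databases that use only $R$. If a constant $a$ lies on a closed $R$-walk of length three, then $\neg A(a)$ is contradictory. Otherwise, we get a model by making $A$ true everywhere except at $a$. So this OMQ can be rewritten into a single CQ, and a given candidate can be tested in linear time. Yet producing the first answer detects a triangle.

We show that it is sufficient for *every* CQ to have a Datalog rewriting under the ontology. For description logics such as $\mathcal{ALCHI}$, this is also necessary, under a hypothesis on sparse linear equations.

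The second aim is to classify *single-testing*, where one candidate answer is given, for individual OMQs. The lower bound in [23] requires an $\mathcal{ELI}$ ontology and a self-join free CQ, and that paper proposes unions of CQs and frontier-guarded TGDs for future work. We treat the guarded negation fragment, which contains frontier-guarded TGDs and GF, together with arbitrary unions of CQs. Related classifications concern fixed-parameter tractability under guarded TGDs [7], linear time under TGDs used as integrity constraints [16], and property testing for self-join free monadic Datalog [2].

We now describe the results in the order in which they are proved. Section 3 shows that single-testing takes almost linear time if the OMQ is Datalog-rewritable and equivalent to a weakly acyclic OMQ with a GF ontology. The second condition is necessary unless hypercliques can be detected in almost linear time. Over binary data schemas, the first is then necessary too, under the hypothesis on linear equations.

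The upper bound translates the OMQ into a finite constraint satisfaction problem (CSP) and uses Ramsey theory to show that this CSP has bounded width. This use of types and Ramsey theory follows ideas from infinite-domain constraint satisfaction [14, 26]. To solve the CSP, we combine a theorem of Kozik [22] with the data structure of Chen et al. [17] for strongly connected components.

Section 4 contains the main result. Testing the candidates one by one would take quadratic time even for unary queries. We prove that, under a Datalog-rewritable ontology, one run of the CSP algorithm reveals the answers to a tree-like query at all places of the database. After recording these answers, we can replace the ontology by guarded TGDs without changing any complete or partial answer. The algorithms of [23] then apply.

All upper bounds are unconditional and hold for every arity. Full proofs are in the appendix.

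## 2 Preliminaries

**Databases and Queries.** A *schema* $\mathbf S$ is a finite set of relation symbols of positive arity. It is *binary* if all arities are at most two. An $\mathbf S$-database $D$ is a finite set of facts over $\mathbf S$, with set of constants $\mathrm{adom}(D)$ and size $\|D\|$. A set of constants is *covered* if some fact contains all of them. Unless stated otherwise, CQs have no constants. Their answer variables may repeat. A UCQ is a finite, possibly empty, disjunction of CQs of the same arity. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$.

**Acyclicity.** We follow [23]. A CQ is *acyclic* if it has a join tree. It is *weakly acyclic* if it is acyclic once its answer variables are treated as constants. It is *free-connex acyclic* if it is acyclic after adding an atom on exactly its answer variables.

An *obstacle* in a hypergraph is one of the following:

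- the vertex set of a chordless cycle of length at least four in the Gaifman graph;
- a set of at least three vertices that lies in no edge, although each of its proper subsets does.

A hypergraph is acyclic if and only if it has no obstacle [11].

**Ontologies.** An ontology is a finite set of first-order sentences without constants and without equality. In GF, quantifiers have the form $\exists\bar y(\alpha\wedge\psi)$ or $\forall\bar y(\alpha\to\psi)$, where the atom $\alpha$ contains all free variables of $\psi$. The guard $\alpha$ may be omitted if $\psi$ has at most one free variable.

A uGF sentence is a GF sentence $\forall\bar x(\alpha\to\psi)$ or $\forall x\,\psi$ in which no subformula of $\psi$ is a sentence [21]. Disjoint unions of models of a uGF ontology are models. Every $\mathcal{ALCHI}$ ontology is a uGF ontology with arities at most two. The guarded negation fragment GNFO [6] expresses all GF sentences and all frontier-guarded TGDs.

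**Ontology-Mediated Queries.** An OMQ is a triple $Q=(\mathcal O,\mathbf S,q)$ of an ontology, a data schema, and a UCQ. A tuple $\bar c$ over $\mathrm{adom}(D)$ is a *complete answer*, written $\bar c\in Q(D)$, if $q(\bar c)$ holds in every model of $\mathcal O$ that contains $D$. If such a model exists, $D$ is *consistent* with $\mathcal O$. Without equality, duplicating an element of a model gives a model. Hence answers are preserved under homomorphisms between databases.

We call $Q$ *Datalog-rewritable* if a Datalog program computes $Q(D)$ on all $\mathbf S$-databases.We call $Q$ *semantically weakly acyclic* if it has the same answers as some OMQ $(\mathcal O',\mathbf S,q')$ in which $\mathcal O'$ is in GF and all CQs in $q'$ are weakly acyclic.

**Partial Answers.** Let $q$ be a CQ. A tuple over $\mathrm{adom}(D)\cup\{*\}$ is a *partial answer* if, in every model, its wildcards can be replaced by elements so that $q$ holds. With *multi-wildcards* $*_1,*_2,\dots$, equal wildcards must be replaced by equal elements. A partial answer is *minimal* if no other one arises from it by turning wildcards into constants or by identifying multi-wildcards; see [23].

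We need only one property of these notions. A tuple is a partial answer exactly when a certain Boolean CQ is entailed, namely one obtained from $q$ by substituting constants and identifying variables.

**Modes of Query Evaluation.** The OMQ is fixed, and algorithms are deterministic RAMs with words of logarithmic length. *Single-testing* decides whether $\bar c\in Q(D)$, given $D$ and $\bar c$. *Enumeration* preprocesses $D$ and then lists the answers without repetition. *All-testing* preprocesses $D$ and then decides $\bar c\in Q(D)$ for any number of candidates. We do not restrict the memory used after preprocessing.

**Theorem 2.1** ([23, Theorems 4.1, 5.2, 6.1]). *Let the ontology consist of guarded TGDs and let $q$ be a CQ. After linear time preprocessing:*

1. *if $q$ is acyclic and free-connex acyclic, then the complete answers and both kinds of minimal partial answers can be enumerated with constant delay;*
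2. *if $q$ is free-connex acyclic, then complete answers can be all-tested in constant time.*

**Hypotheses.** Our lower bounds use two assumptions.

- *Hyperclique hypothesis.* For no $k\ge3$ can one decide in time $m^{1+o(1)}$ whether a $(k-1)$-uniform hypergraph with $m$ edges has $k$ vertices all of whose $(k-1)$-subsets are edges.
- *Equations hypothesis.* For no prime $p$ can one decide in time $m^{1+o(1)}$ whether $m$ linear equations over $\mathbb F_p$, each with three variables, have a solution.

The first is the almost linear form of the assumptions in [12, 15, 23]. Its case $k=3$ concerns triangles. Regarding the second, Wiedemann's method [28] takes roughly quadratic time, and we know of no almost linear algorithm.

**Constraint Satisfaction.** For a finite structure $B$, called a *template*, $\mathrm{CSP}(B)$ asks whether $X\to B$ for a given finite structure $X$. The homomorphisms are the *solutions* of $X$. A *polymorphism* is a homomorphism $B^n\to B$. The template has *bounded width* if Datalog defines the class of all $X$ with $X\not\to B$. We use three known facts.

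- **(F1)** For all $B$ and $t$, Datalog defines the class of all $X$ such that some $Y$ of treewidth at most $t$ satisfies $Y\to X$ and $Y\not\to B$ [18].
- **(F2)** A template lacks bounded width if and only if it pp-constructs three-variable linear equations over some $\mathbb F_p$ [8, 10]. A pp-construction replaces variables and equations by fixed gadgets and contracts equalities, so it is a linear time reduction.
- **(F3)** Preimages of Datalog-definable classes under Datalog interpretations are Datalog-definable; see [3]. Such an interpretation uses finitely many copies of tuples of input elements, with relations and identifications defined in Datalog. Gadget replacements are a special case.

## 3 Single-Testing

We start with the upper bound.

**Theorem 3.1.** *Single-testing is in almost linear time for every OMQ that is semantically weakly acyclic and Datalog-rewritable.*

We may assume that $Q=(\mathcal O,\mathbf S,q)$ has a GF ontology and weakly acyclic CQs. Given $D$ and $\bar c$, choose for each constant in $\bar c$ one fact of $D$ that contains it. Let $E$ be the set of these facts and let $C=\mathrm{adom}(E)$. We call

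$$\varphi=\mathcal O\wedge\bigwedge E\wedge\neg q(\bar c)$$

an *instantiation* of $Q$. Up to renaming constants, there are finitely many instantiations. Acyclic Boolean CQs can be written as guarded sentences [19], so $\varphi$ is a GF sentence with constants from $C$.

The candidate $\bar c$ is an answer exactly when $D$ is inconsistent with $\varphi$. Call $\varphi$ *rewritable* if a Datalog program with constants from $C$ recognizes the $\mathbf S$-databases that are inconsistent with it.

**Lemma 3.2.** *$Q$ is Datalog-rewritable if and only if all its instantiations are rewritable.*

We now turn consistency with $\varphi$ into a CSP. We may assume that $\varphi$ is satisfiable. Let $r$ bound the arities in $\mathbf S$. A *$k$-atom* is an atom over the variables $x_1,\dots,x_k$ and the constants in $C$.

A *complex* is a finite set of *cells*. Each cell has a size $k\in\{0,\dots,r\}$ and a set of $k$-atoms over $\mathbf S$. For each $J\subsetneq\{1,\dots,k\}$ it has one *$J$-face*, which is a cell of size $|J|$. We require two things:

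- a face of a face is the corresponding face of the original cell;
- an atom that uses only variables $x_j$ with $j\in J$ belongs to a cell if and only if its order-preserving renaming belongs to the $J$-face.

We view complexes as structures, with unary symbols for sizes and for $k$-atoms, and with one binary face symbol for each pair $(k,J)$.

A *frame* $\mathcal F$ for $D$ is a finite nonempty family of sets of at most $r$ constants outside $C$. It must be closed under subsets and contain, for each fact, the set of its constants outside $C$. After we order the constants in any way, the frame becomes a complex $K(D,\mathcal F)$. The faces of a set are its subsets, and its atoms are those that $D$ makes true of its increasing enumeration. We write $K(D)$ when $\mathcal F$ is the least frame.

Put $\varphi$ into the normal form described in Appendix A.2. A *$k$-type* is the set of all $k$-atoms, over the symbols of $\mathbf S$ and $\varphi$, that hold for some $k$ distinct elements outside $C$ in some model of $\varphi$. The types with $k\le r$ form a complex $B_\varphi$, with faces given by restriction.

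**Lemma 3.3.** *For every frame $\mathcal F$ for $D$, the database $D$ is consistent with $\varphi$ if and only if $K(D,\mathcal F)\to B_\varphi$.*

This reduction goes in one direction only. In an arbitrary complex, different cells may have the same faces, which cannot happen for sets of two or more constants. So a Datalog rewriting of $Q$ does not directly give one for $\mathrm{CSP}(B_\varphi)$. The next lemma closes this gap. The database that it provides is huge, but our algorithms never construct it.

**Lemma 3.4.** *Let $X$ be a complex with exactly one cell of size zero. There are a database $D$, a frame $\mathcal F$ for it, and a homomorphism $\lambda:K(D,\mathcal F)\to X$ with the following property. For every homomorphism $g:K(D,\mathcal F)\to B_\varphi$ there is a homomorphism $f:X\to B_\varphi$ such that each $f(x)$ equals $g(\sigma)$ for some $\sigma\in\lambda^{-1}(x)$.*

**Proposition 3.5.** *If $\varphi$ is rewritable, then $B_\varphi$ has bounded width.*

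It remains to solve the CSP. For this we put together two known results, [22] and [17].

**Proposition 3.6.** *If $B$ has bounded width, then $\mathrm{CSP}(B)$ can be decided in almost linear time.*

The complex $K(D)$ has linear size and can be computed by sorting. Theorem 3.1 thus follows from Lemmas 3.2 and 3.3 and Propositions 3.5 and 3.6.

We turn to lower bounds. The first concerns acyclicity.

**Theorem 3.7.** *Let $Q$ be an OMQ with a GNFO ontology and a UCQ. If $Q$ is not semantically weakly acyclic, then single-testing for $Q$ is not in almost linear time unless the hyperclique hypothesis fails. For a binary data schema, the case $k=3$ suffices.*

The classical reduction [15] encodes a hypergraph into a cycle of the query. With self-joins or an ontology, it may create unintended answers. We make use of this failure. If the reduction along a cycle of a database is incorrect, then it produces a database in which that cycle has disappeared and the answer persists. Repeating the argument shows that the query needs only acyclic matches.

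The second lower bound concerns rewritability.

**Theorem 3.8.** *Let $Q$ be semantically weakly acyclic, with a binary data schema. If $Q$ is not Datalog-rewritable, then single-testing for $Q$ is not in almost linear time unless the equations hypothesis fails.*

OMQs with frontier-guarded TGDs are always Datalog-rewritable [5]. We therefore obtain two dichotomies.

**Corollary 3.9.** *Let $Q$ be an OMQ with a UCQ.*

1. *Assume the hyperclique hypothesis. If the ontology consists of frontier-guarded TGDs of any arity, then single-testing is in almost linear time if and only if $Q$ is semantically weakly acyclic.*
2. *Assume both hypotheses. If the ontology is in GNFO and the data schema is binary, then single-testing is in almost linear time if and only if $Q$ is semantically weakly acyclic and Datalog-rewritable.*

## 4 Enumeration and All-Testing

Fix $r\ge2$. In this section, ontologies, data schemas, and queries use only symbols of positive arity at most $r$. As in [21, 25], an ontology $\mathcal O$ is *Datalog-rewritable* if $(\mathcal O,\mathbf S,q)$ is Datalog-rewritable for every $\mathbf S$ and every CQ $q$. Both may use symbols that do not occur in $\mathcal O$.

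**Theorem 4.1.** *Let $\mathcal O$ be a Datalog-rewritable uGF ontology, $\mathbf S$ a schema, and $q$ a CQ. After almost linear preprocessing:*

1. *if $q$ is acyclic and free-connex acyclic, then the complete answers, the minimal partial answers, and the minimal partial answers with multi-wildcards can each be enumerated with constant delay;*
2. *if $q$ is free-connex acyclic, then complete answers can be all-tested in constant time.*

The proof uses a seemingly weaker assumption. Call a uGF ontology *tame* if $(\mathcal O,\mathbf S,q)$ is Datalog-rewritable for every $\mathbf S$ and every Boolean, connected, acyclic CQ $q$.

A *rooted query* is an existentially quantified conjunction of atoms $p(x_1,\dots,x_k)$, with $1\le k\le r$, that becomes connected and acyclic when we add a fresh atom $N(x_1,\dots,x_k)$. Some of the $x_i$ may be absent from $p$.

The first step is a disjunction property. Its proof adapts the coNP-hardness arguments in [21, 25].

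**Lemma 4.2.** *Let $\mathcal O$ be tame and $D$ consistent with it. If $\mathcal O$ and $D$ entail $p_1(\bar a_1)\vee\dots\vee p_n(\bar a_n)$, where the $p_i$ are rooted and the $\bar a_i$ are tuples over $\mathrm{adom}(D)$, then they entail one of the disjuncts.*

We translate this into a property of the template. Call a unary relation $\nu$ of $B$ *absorbing* if, for every $n\ge1$, some $n$-ary polymorphism sends into $\nu$ every tuple that has an entry in $\nu$. The next proposition is what lets us handle all candidates at once.

**Proposition 4.3.** *Let $B$ have bounded width and let $\nu$ be absorbing. Given $X$, one can compute in almost linear time the set of all elements that some solution maps into $\nu$.*

For the template that forbids $N(\bar x)\wedge p(\bar x)$, Lemmas 3.4 and 4.2 show that the types containing $N(\bar x)$ form an absorbing relation. This gives the following.

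**Proposition 4.4.** *Let $\mathcal O$ be tame and $p(x_1,\dots,x_k)$ rooted. Given a consistent database, one can compute in almost linear time all covered sets $\{a_1<\dots<a_k\}$ for which $p(a_1,\dots,a_k)$ is entailed.*

These answers take over the role that the query-directed chase has in [23].

**Proposition 4.5.** *Let $\mathcal O$ be tame and $Q=(\mathcal O,\mathbf S,q)$, with $q$ a CQ. There is an OMQ $Q'=(\mathcal O',\mathbf S',q)$, with $\mathcal O'$ a set of guarded TGDs, such that the following holds. From a consistent $D$, one can compute in almost linear time a database $D'$ of size $O(\|D\|)$ such that $Q$ on $D$ and $Q'$ on $D'$ have the same complete answers and the same partial answers of both kinds. Moreover, $Q$ is Datalog-rewritable.*

To prove Theorem 4.1, we first test consistency. A database is inconsistent exactly when it entails $\exists x\,N(x)$ for a fresh symbol $N$, so Theorem 3.1 applies. On an inconsistent database, the complete answers and the minimal partial answers are all tuples over $\mathrm{adom}(D)$. On a consistent one, we apply Proposition 4.5 and then Theorem 2.1.

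In arity two, the theorem has a converse.

**Theorem 4.6.** *Let $r=2$ and assume the equations hypothesis. If a uGF ontology $\mathcal O$ is not Datalog-rewritable, then some OMQ $(\mathcal O,\mathbf S,q)$ with a Boolean acyclic CQ $q$ cannot be evaluated in almost linear time. Hence Point 1 of Theorem 4.1 holds for all $\mathbf S$ and $q$ if and only if $\mathcal O$ is Datalog-rewritable.*

Indeed, by the last statement of Proposition 4.5, such an ontology is not tame. Theorem 3.8 applies to an OMQ that witnesses this.

## 5 Conclusions

With almost linear preprocessing, the enumeration theorems of [23] hold for all Datalog-rewritable uGF ontologies. In arity two, and under the equations hypothesis, they hold for no other uGF ontology.

Three questions remain open. First, we do not know whether Theorems 3.8 and 4.6 hold in higher arity, since the databases from Lemma 3.4 are too large for a fine-grained reduction. Second, we have classified enumeration for ontologies, but not for individual OMQs. Example 1.1 shows that a different criterion is needed there. Third, it would be good to know when the preprocessing can be made exactly linear, as it is for guarded TGDs.

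## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

A database $D$ is inconsistent with $\varphi$ if and only if $\bar c\in Q(D\cup E)$. So a rewriting of $Q$, together with the facts of $E$, gives a program for $\varphi$.

Conversely, take a program for each instantiation. Replace the constants of $C$ by variables that are carried along in all intensional relations. Require these variables to satisfy the facts of $E$, and output those that replace $\bar c$.

The union of these programs returns every answer. It returns nothing else. Indeed, unfolding a derivation on $D$ gives a database $T$ that is inconsistent with $\varphi$, and a homomorphism $T\cup E\to D$ that sends $\bar c$ to the returned tuple. ∎

### A.2 Proof of Lemma 3.3

We use the normal form of [20], which introduces a fresh symbol, possibly of arity zero, for each quantified subformula. It preserves consistency with $\mathbf S$-databases. In this form, $\varphi$ is a conjunction of sentences $\forall\bar x(\alpha\to\exists\bar y\,\psi)$, where $\psi$ is quantifier-free and $\bar y$ may be empty. The atom $\alpha$ contains $\bar x$ and may be absent if $|\bar x|\le1$.

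Suppose that $D$ has a model of $\varphi$. By duplicating elements, we may assume that it contains all constants of the frame. Mapping each set in the frame to its type is a homomorphism.

Conversely, let $h:K(D,\mathcal F)\to B_\varphi$ be a homomorphism. Put the atoms of $h(\sigma)$ on each $\sigma\in\mathcal F$. As $h$ preserves faces, the facts on $\sigma\cup C$ are then exactly those of $h(\sigma)$. The resulting structure contains $D$ and has the following property.

> (†) Let $\sigma$ be a set of elements outside $C$ that is covered or has at most one element. Then the substructure on $\sigma\cup C$ is isomorphic, fixing $C$, to an induced substructure of a model of $\varphi$.

Consider a conjunct and a tuple $\bar a$ that satisfies its guard. Let $\sigma$ be the set of elements of $\bar a$ outside $C$. The model given by (†) has witnesses $\bar b$ for $\exists\bar y\,\psi$. Add fresh copies of the witnesses outside $\sigma\cup C$, with all facts that this model has on $\sigma\cup C\cup\bar b$. This adds no fact on old elements only, and it preserves (†). Repeating the step fairly gives a model of $\varphi$ in the limit. ∎

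### A.3 Proof of Lemma 3.4

We use the Ramsey theorem for ordered structures [1, 27]. For finite linearly ordered relational structures $A,F$ and a number of colours, it provides a finite ordered structure $F'$ with the following property. Every colouring of the induced copies of $A$ in $F'$ is constant within some induced copy of $F$. By iterating, we can treat finitely many structures $A$ at once.

Introduce a $k$-ary symbol, called a *label*, for each cell of $X$ of size $k\ge1$. For such a cell $x$, let $A_x$ be the ordered structure on $\{1,\dots,k\}$ in which the whole set has label $x$ and each nonempty proper subset $J$ has the $J$-face of $x$ as its label. Labels are placed on increasing tuples. Let $F$ be a disjoint union of all $A_x$. Every set labelled $x$ in $F$ induces a copy of $A_x$.

Take $F'$ for $F$, all the $A_x$, and $|B_\varphi|$ colours. Let $\mathcal F$ consist of the empty set and all labelled sets of $F'$ that lie within an induced copy of $F$. Each nonempty $\sigma\in\mathcal F$ has a unique label $\lambda(\sigma)$, and its subsets are labelled by the corresponding faces. Let $\lambda(\emptyset)$ be the cell of size zero.

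Regard the elements of $F'$ as constants outside $C$. Define $D$ by putting the atoms of $\lambda(\sigma)$ on each $\sigma\in\mathcal F$. Since atoms agree on common faces, $\sigma$ has no further atoms in $K(D,\mathcal F)$. So $\lambda$ is a homomorphism.

Given $g$, colour each $\sigma\in\mathcal F$ by $g(\sigma)$, and colour all other copies of the $A_x$ arbitrarily. In some induced copy of $F$, the colour of a set depends only on its label. Let $f(x)$ be the colour of the label $x$ there, and let $f(\lambda(\emptyset))=g(\emptyset)$. This copy contains every $A_x$, and $g$ preserves sizes, atoms, and faces. Hence so does $f$. ∎

### A.4 Proof of Proposition 3.5

Let a Datalog program with at most $n$ variables per rule recognize inconsistency with $\varphi$.

**Complexes.** Let $X$ be a complex with $X\not\to B_\varphi$. We show that some structure of treewidth at most $2^n$ maps to $X$ but not to $B_\varphi$. Passing to a connected component, we may assume that $X$ has one cell of size zero. By Lemmas 3.3 and 3.4, there is an inconsistent $D$ with $K(D,\mathcal F)\to X$.

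Take a derivation tree of the goal on $D$. Give each rule application the bag of its constants outside $C$. For each such constant, use a separate copy in each connected part of the tree in which it occurs. The extensional facts of the tree now form a database $T$, on which the derivation is still valid. So $T$ is inconsistent and $K(T)\not\to B_\varphi$.

The natural map $T\to D$ is injective on each bag. Order the constants of $T$ so that this map is monotone. It then induces a homomorphism $K(T)\to K(D,\mathcal F)$, so $K(T)\to X$. Finally, replacing each bag by the set of cells contained in it gives a tree decomposition of $K(T)$ of width at most $2^n$.

By (F1), one Datalog program now decides $X\not\to B_\varphi$ correctly on all complexes $X$.

**Arbitrary instances.** Each symbol determines the sizes of its arguments. If an element of an instance $X$ receives two sizes, then $X\not\to B_\varphi$, and Datalog can detect this. Otherwise, ignore isolated elements and form $\widehat X$ in three steps:

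1. Give every element a fresh full set of faces, with the face relations among them.
2. Identify any two $J$-faces of the same element, as long as possible.
3. Copy atoms between cells and their faces, in both directions, as the definition of a complex requires.

The result is a complex. Since $B_\varphi$ is a complex, $X\to B_\varphi$ if and only if $\widehat X\to B_\varphi$. The map $X\mapsto\widehat X$ is a Datalog interpretation, so (F3) finishes the proof. ∎

### A.5 Proof of Proposition 3.6

Replace $B$ by its core. The *variables* of an instance $X$ are its elements and its facts. An element $x$ has the domain $\Delta_x=B$. A fact $\alpha$ has as its domain $\Delta_\alpha$ the set of maps from its elements to $B$ that make it true. If $x$ occurs in $\alpha$, then $\{\alpha,x\}$ is a *link*, with the projection $\pi(t)=t(x)$.

A *selection* $P$ picks a set $P_v\subseteq\Delta_v$ for each variable $v$. A *walk* is a sequence of variables in which consecutive members form links. We write $p+q$ for concatenation and $jp$ for $j$-fold repetition.

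A *realization* of a walk in $P$ picks a selected value at each position, so that consecutive values agree under the projection. For a set $A$ of values, $A+p$ is the set of end values of those realizations of $p$ that start in $A$. The selection is *consistent* if:

- **(a)** $\pi(P_\alpha)=P_x$ for every link $\{\alpha,x\}$;
- **(b)** for all $b\in P_v$ and closed walks $p,q$ at $v$, there is a $j\ge0$ with $b\in\{b\}+j(p+q)+p$.

**Theorem A.1** (Kozik [22], *jpq*-consistency). *Let $B$ be a core of bounded width. If $X$ has a consistent selection whose sets are nonempty and closed under the polymorphisms of $B$, then $X\to B$.*

**Theorem A.2** (Chen et al. [17, Theorem 1.8]). *The strongly connected components of a directed graph can be maintained explicitly and deterministically under $m$ edge insertions in total time $m^{1+o(1)}$.*

**The algorithm.** We use a graph similar to the one behind the weak Prague instances of [9]. Its nodes are the pairs $(v,A)$ with $A\subseteq\Delta_v$, read as "the value of $v$ lies in $A$". The initial edges are:

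- $(v,A)\to(v,A')$ whenever $A\subseteq A'$;
- $(x,A)\to(\alpha,\pi^{-1}(A))$ and its reverse, for every link.

Write $\sim$ for lying in the same strongly connected component. Start with $P_v=\Delta_v$ and apply the following rule as long as it removes a value.

> If $(v,A)\sim(v,A')$, remove from $P_v$ all values in the symmetric difference of $A$ and $A'$. When a value $b$ is removed, insert the edges $(v,U)\to(v,U\setminus\{b\})$ for all $U\subseteq\Delta_v$.

There are $O(\|X\|)$ nodes and insertions in total. When two components merge, we relabel the nodes of the smaller one and compare each with the constantly many other nodes of its variable. By Theorem A.2, the total time is almost linear.

For a closed walk $w$, consider the undirected graph of all pairs $(u,c)$ with $u$ on $w$ and $c\in P_u$. Join $(\alpha,t)$ to $(x,\pi(t))$ whenever $w$ traverses the link $\{\alpha,x\}$. Values in the same component of this graph are *connected over $w$*.

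**Lemma A.3.** *The final selection $P$ is consistent and contains every consistent selection. It also satisfies:*

- **(c)** *For every closed walk $w$ at $v$ there is a $j_0\ge1$ such that $b'\in\{b\}+jw$ for all $j\ge j_0$ and all $b,b'\in P_v$ that are connected over $w$.*

*Proof.* Let $P'$ be consistent, and suppose that none of its values has been removed so far. If $(v,A)\sim(v,A')$, then the paths between these nodes give closed walks $p,q$ at $v$ with

$$(A\cap P'_v)+p\subseteq A'\qquad\text{and}\qquad(A'\cap P'_v)+q\subseteq A,$$

computed in $P'$. By (b), every $b\in A\cap P'_v$ lies in $A'$. The same holds with $A$ and $A'$ exchanged. So the rule removes no value of $P'$, and $P'\subseteq P$.

At the end, $(v,A)\sim(v,A')$ holds if and only if $A\cap P_v=A'\cap P_v$. For a link, it follows that $A$ misses $P_x$ if and only if $\pi^{-1}(A)$ misses $P_\alpha$. Taking singletons for $A$ gives (a). Also, if $A\subseteq P_v$ and $p$ leads from $v$ to $u$, then $(u,A+p)$ is reachable from $(v,A)$.

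For (c), fix $b\in P_v$. The sets $A_j=\{b\}+jw$ are nonempty by (a), and $A_j=A_{j'}$ for some $j<j'$. The nodes obtained by following $(j'-j)w$ from $(v,A_j)$ all lie in one strongly connected component. So every variable $u$ on $w$ occurs in them with a single set $A^u$, and $A_i=A^v$ for all $i\ge j$.

For each link on $w$ we have

$$(\alpha,A^\alpha)\sim(x,A^x)\sim(\alpha,\pi^{-1}(A^x)),$$

and therefore $A^\alpha=\pi^{-1}(A^x)\cap P_\alpha$. Thus the sets $A^u$ together are closed under connectedness over $w$. They contain a value connected to $b$, so they contain all such values. This proves (c).

For (b), let $w=p+q$. By (a), there is a $b'$ with $b\in\{b'\}+p$. This $b'$ is connected to $b$ over $w$. By (c), $b\in\{b\}+jw+p$ for all large $j$. ∎

Let $f$ be a polymorphism. Since $P$ satisfies (b) for all large $j$, we can apply $f$ position by position to realizations of a common walk. This shows that the sets $f(P_v,\dots,P_v)$ form a consistent selection. By Lemma A.3 they are contained in $P$, so $P$ is closed under polymorphisms.

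If all $P_v$ are nonempty, Theorem A.1 gives a solution. Conversely, every solution is a consistent selection of singletons and so lies in $P$. ∎

### A.6 Proof of Theorem 3.7

Assume the hyperclique hypothesis, and assume that single-testing for $Q$ is in almost linear time. We show that $Q$ is semantically weakly acyclic.

**Colourings.** By [13], $Q$ is defined by a frontier-guarded disjunctive Datalog program. In each rule other than a goal rule, the variables of each head atom occur together in some body atom. A model of the program and $D$ therefore remains a model if we delete all non-goal intensional facts whose constants are not covered in $D$.

A *colour* for an $n$-ary symbol $R\in\mathbf S$ is a set $\gamma$ of non-goal intensional atoms over $x_1,\dots,x_n$. A *colouring* of $D$ replaces each fact $R(\bar a)$ by one fact $R_\gamma(\bar a)$. This fact *asserts* the atoms in $\gamma$ and *denies* the other atoms over $x_1,\dots,x_n$, all instantiated with $\bar a$.

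There is a UCQ $u(\bar x)$ over the symbols $R_\gamma$ which says that one of the following holds:

- the body of a goal rule holds for $\bar x$;
- the body of another rule holds and all its head atoms are denied.

Here an intensional body atom holds if some fact asserts it. We claim that $\bar c\in Q(D)$ if and only if every colouring of $D$ satisfies $u(\bar c)$.

A model without the goal fact gives a colouring that falsifies $u(\bar c)$. Conversely, if a colouring falsifies $u(\bar c)$, then its asserted atoms yield such a model. This is because every head atom of an applicable non-goal rule is covered, and hence is asserted or denied.

Let the CQs of $u$ have at most $s$ variables and at most $\ell$ atoms. Let $u^a$ be the disjunction of all weakly acyclic CQs over the symbols $R_\gamma$ that have at most $\ell+2^s$ atoms and imply $u$. Let $Q^a$ be the OMQ with query $u^a$ and with the GF axioms

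$$\forall\bar x\Big(R(\bar x)\to\bigvee_\gamma R_\gamma(\bar x)\Big)\qquad(R\in\mathbf S).$$

Then $Q^a(D)\subseteq Q(D)$. For the converse, fix $D$ and $\bar c\in Q(D)$.

**Removing an obstacle.** All homomorphisms between databases below fix $\bar c$ and map no other constant into $\bar c$. By an obstacle of a database we mean an obstacle of the hypergraph formed by its facts, with the constants in $\bar c$ deleted.

Let $h:D_2\to D_1$ be a homomorphism. A *lift* of an obstacle $Y$ of $D_1$ is a set that $h$ maps bijectively onto $Y$, such that a subset is covered if and only if its image is. If $Y$ has no lift in $D_2$, then it has none along any composite $D_3\to D_2\to D_1$.

*Claim.* Let $h:D_2\to D_1$, let $\bar c\in Q(D_2)$, and let $Y$ be an obstacle of $D_1$. Then there is a $D_3\to D_2$ such that $\bar c\in Q(D_3)$ and $Y$ has no lift in $D_3$.

To prove this, divide $Y$ into $k$ groups. If $Y$ is a chordless cycle $y_1,\dots,y_n$, use the three groups $\{y_1\}$, $\{y_2\}$, and $\{y_3,\dots,y_n\}$. Otherwise use singletons. In both cases, no fact of $D_1$ meets all groups. For a binary schema, $k=3$.

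Given a $(k-1)$-uniform hypergraph $G$, we build a database $D_G$. Each constant $d$ of $D_2$ with $h(d)\in Y$ gets copies $(d,v)$, where $v$ is a vertex of $G$. Facts whose image avoids $Y$ are kept.

Now consider a fact whose image meets the groups with indices in $I$, where $\emptyset\ne I\subsetneq\{1,\dots,k\}$. It gets one copy for every tuple $(v_i)_{i\in I}$ of distinct vertices that lie in a common edge. In this copy, $d$ is replaced by $(d,v_i)$ if $h(d)$ is in group $i$.

The database $D_G$ has size $O(\|G\|)$ and projects to $D_2$. A hyperclique $v_1,\dots,v_k$ gives a homomorphism $D_2\to D_G$, and hence $\bar c\in Q(D_G)$. If the converse held for all $G$, single-testing would detect hypercliques in almost linear time. So some $G$ has no hyperclique and satisfies $\bar c\in Q(D_G)$.

Let $D_3=D_G$ for this $G$, and suppose that $Y$ has a lift in it. The elements of the lift that belong to group $i$ all carry the same vertex $v_i$. For the third group of a cycle, this holds because consecutive elements share a fact. Any $k-1$ groups are met by a covered subset of the lift. So $v_1,\dots,v_k$ is a hyperclique, a contradiction. This proves the claim.

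**Finding an acyclic match.** Apply the claim to all obstacles in turn, and then repeat the whole process with the resulting database. This gives

$$D=D^0\leftarrow D^1\leftarrow\dots\leftarrow D^n,\qquad n=(s+1)(2^s+1),$$

where $\bar c\in Q(D^n)$ and no obstacle of $D^j$ has a lift in $D^{j+1}$.

Take any colouring of $D$, and give each fact of each $D^j$ the colour of its image in $D$. Some CQ of $u$ has a match at $\bar c$ in the coloured $D^n$. Let $Z_j$ be the set of constants outside $\bar c$ in the image of this match in $D^j$.

As $j$ decreases, $|Z_j|$ does not increase. While $|Z_j|$ stays the same, the number of covered subsets of $Z_j$ does not decrease. By the choice of $n$, both numbers agree for some $j$ and $j+1$. An obstacle inside $Z_j$ would then lift to $Z_{j+1}$. So the hypergraph induced on $Z_j$ is acyclic.

Take the at most $\ell$ coloured facts of $D^j$ that the match uses. Add one covering fact for each covered subset of $Z_j$. In each added fact, replace the constants outside $Z_j\cup\bar c$ by new ones that occur only in this fact.

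Read the result as a CQ with answer tuple $\bar c$. It is weakly acyclic, has at most $\ell+2^s$ atoms, and implies $u$. It also has a match at $\bar c$ in the coloured $D$. Hence $\bar c\in Q^a(D)$. ∎

### A.7 Proof of Theorem 3.8

We may assume that $Q$ has a GF ontology and weakly acyclic CQs. By Lemma 3.2, some instantiation $\varphi$ is not rewritable. Consistency with $\varphi$ reduces to single-testing by adding $E$ to the database.

We use a signature with the following symbols:

- a nullary symbol for each $0$-atom over $\mathbf S$;
- a unary symbol for each $1$-atom over $\mathbf S$ that contains $x_1$;
- a binary symbol $R_\Gamma$ for each nonempty set $\Gamma$ of $2$-atoms over $\mathbf S$ that contain both $x_1$ and $x_2$.

For a structure $X$ over this signature, regard its elements as constants outside $C$. Let $\mathrm{db}(X)$ be the database of all atoms that its facts name. Call $X$ *simple* if it has no loops and at most one binary fact on each unordered pair of elements.

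For each $0$-type $\tau$, let $B_\tau$ be the template whose elements are the $1$-types with face $\tau$. Nullary and unary symbols are interpreted by membership in the types. The symbol $R_\Gamma$ holds for $(t_1,t_2)$ if some $2$-type contains $\Gamma$ and has the faces $t_1,t_2$. For simple $X$, Lemma 3.3 says that $\mathrm{db}(X)$ is consistent with $\varphi$ if and only if $X\to B_\tau$ for some $\tau$.

We make instances simple by a constant-size version of the random construction in [18]. Let $n\ge1$ bound the sizes of the $B_\tau$. Take a simple structure $M$ in which all nullary and unary symbols hold everywhere, and which has the following property. For all $U,V\subseteq M$ of size at least $|M|/n$, every binary symbol has a fact from $U$ to $V$.

To see that $M$ exists, give each pair a random symbol and direction. There are $2^{O(|M|)}$ requirements, and each fails with probability $2^{-\Omega(|M|^2)}$.

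For every $X$, the product $X\times M$ is simple and maps to $X$. A homomorphism $X\times M\to B_\tau$ gives one from $X$, by sending $x$ to a most frequent value on $\{x\}\times M$. Thus

$$X\to B_\tau\text{ for some }\tau\iff\mathrm{db}(X\times M)\text{ is consistent with }\varphi.\tag{1}$$

Let $\mathcal B$ be a minimal set of templates $B_\tau$ such that every $B_\tau$ maps to a member of $\mathcal B$. No member maps to another one.

Given $D$, let $D^\circ$ be the structure on a copy of $\mathrm{adom}(D)$ that has every fact whose atoms hold in $D$. Its relations are defined by CQs. If $D$ is consistent, then so is $\mathrm{db}(D^\circ\times M)$, because it maps to $D$. By (1), $D^\circ$ then maps to a member of $\mathcal B$. The converse also holds, since $D^\circ$ contains a simple $X$ for which $\mathrm{db}(X)$ is a copy of $D$.

If all members of $\mathcal B$ had bounded width, this would make $\varphi$ rewritable. So some $B\in\mathcal B$ lacks bounded width. Now $X\to B$ holds if and only if the disjoint union $X\uplus B$ maps to a member of $\mathcal B$. By (1), the map

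$$X\mapsto\mathrm{db}((X\uplus B)\times M)$$

reduces $\mathrm{CSP}(B)$ in linear time to consistency with $\varphi$. It remains to apply (F2). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

We first make the queries unary. Add facts $N_i(\bar a_i)$ with fresh symbols $N_i$. Replace $p_i(\bar x)$ by $N_i(\bar x)\wedge p_i(\bar x)$, with all variables but the first quantified. So we may assume that each $p_i$ is unary, connected, and acyclic, and is asked at a constant $a_i$.

Suppose that the lemma fails, and take a minimal entailed disjunction. Then $n\ge2$. For each $i$ there is a model $I_i$ in which $p_i(a_i)$ is the only true disjunct.

Consider conjunctions of clauses $u_1\vee u_2\vee\neg u_3\vee\neg u_4$, where each $u_l$ is a variable or one of the truth values $0,1$. We encode such a formula as a database, using fresh binary symbols $F$, $H$, $S_i$, $C_l$. In the following, $i$ and $j$ range over $2,\dots,n$.

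- For each $l\le n$, take a disjoint copy of a finite part of $I_l$ in which $p_l(a_l)$ holds. Let $d_l$ be the copy of $a_l$.
- For each variable $u$, take a disjoint copy of $D$ with constants $a_l^u$. Add $F(u,a_1^u)$. For each $j$, add $H(u,b_j^u)$, $S_j(b_j^u,a_j^u)$, and $S_i(b_j^u,d_i)$ for all $i\ne j$.
- For the truth values, add $F(0,d_1)$, $H(1,b)$, and all facts $S_i(b,d_i)$.
- For each clause $c$, add $C_1(c,u_1),\dots,C_4(c,u_4)$.

Define

$$\begin{aligned}\mathrm{false}(x)&=\exists y\,\big(F(x,y)\wedge p_1(y)\big),\\ \mathrm{true}(x)&=\exists y\,\Big(H(x,y)\wedge\bigwedge_{i\ge2}\exists z\,\big(S_i(y,z)\wedge p_i(z)\big)\Big).\end{aligned}$$

Let $q$ ask for an element that has a $C_1$-successor and a $C_2$-successor satisfying $\mathrm{false}$, and a $C_3$-successor and a $C_4$-successor satisfying $\mathrm{true}$. This CQ is Boolean, connected, and acyclic.

In every model, each variable satisfies $\mathrm{false}$ or $\mathrm{true}$. So $q$ is entailed if the formula is unsatisfiable.

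Conversely, take a satisfying assignment. Extend the copy of $D$ for $u$ to a copy of $I_1$ if $u$ is false, and to a copy of $I_2$ if $u$ is true. Use further disjoint models for the parts that contain the $d_l$ and for the auxiliary constants. Interpret the fresh symbols as in the database. Since $\mathcal O$ is in uGF, this is a model. Since the $p_l$ are connected, $\mathrm{false}$ and $\mathrm{true}$ describe exactly the assignment. So $q$ fails.

By tameness and (F3), the template of these clauses has bounded width. But with the truth values, the clauses express $u\vee v$ and $\neg u\vee\neg v$. So they express negation, then all three-literal clauses, and then linear equations over $\mathbb F_2$. This contradicts (F2). ∎

### B.2 Proof of Proposition 4.3

Replace $B$ by its core. Composing the polymorphisms with a retraction shows that $\nu$ remains absorbing. Compute the selection $P$ of Appendix A.5. If one of its sets is empty, there is no solution. Otherwise we show that the desired set is

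$$W=\{x : P_x\cap\nu\ne\emptyset\}.$$

Every solution lies in $P$, so no element outside $W$ can be mapped into $\nu$. We prove that one solution maps all of $W$ into $\nu$.

There is a homomorphism $f:B^\omega\to B$ that sends into $\nu$ every sequence with an entry in $\nu$. For finitely many sequences, we get such a map by truncating them at a large $n$ and applying the $n$-ary polymorphism. The general case follows by compactness, as $B$ is finite.

Call a sequence over $P_v$ *rich* if every value of $P_v$ occurs in it infinitely often. Let $P'_v$ be the set of images of the rich sequences under $f$. For a fact $\alpha$, we apply $f$ separately at each element of $\alpha$, which gives a member of $\Delta_\alpha$. All $P'_v$ are nonempty, and $P'_x\subseteq\nu$ for $x\in W$. We show that $P'$ is consistent.

A rich sequence at a fact projects to a rich sequence at each of its elements. Every rich sequence at such an element arises in this way. This gives (a).

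For (b), let $p,q$ be closed walks at $v$, not both empty, and let $w=p+q$. Take $j_0$ from (c) and put

$$z=2j_0w+p.$$

Call a realization of $z$ in $P$ *closed* if it starts and ends with the same value.

*Claim.* Every selected value at every position of $z$ lies on a closed realization.

View $z$ as a cycle. It contains two consecutive blocks $j_0w$, and the given position is in the interior of at most one of them. Remove the interior of a block in which it does not lie. By (a), the given value extends to a realization of the remaining path. The values at the two ends of the removed block are connected over $w$, so (c) lets us fill in the block. This proves the claim.

Now let $\beta$ be a rich sequence at $v$. For each coordinate $i$, choose a closed realization that starts with $\beta_i$. There are finitely many closed realizations and $\beta$ is rich, so we can arrange that each is chosen infinitely often. By the claim, the resulting sequence at every position of $z$ is rich. Applying $f$ gives a realization of $z$ in $P'$ from $f(\beta)$ to itself. This proves (b).

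Add to $X$ the facts $\nu(x)$ for $x\in W$, and select a copy of $P'_x$ for each new fact. The selection remains consistent, since a detour through such a fact changes no value. By Lemma A.3, the algorithm leaves all sets nonempty on the enlarged instance. So this instance has a solution. ∎

### B.3 Proof of Proposition 4.4

Let $N$ be a fresh $k$-ary symbol, add it to the data schema, and let

$$\varphi=\mathcal O\wedge\neg\exists\bar x\,\big(N(\bar x)\wedge p(\bar x)\big).$$

By tameness and Proposition 3.5, $B=B_\varphi$ has bounded width. Let $\nu$ be the set of $k$-types that contain $N(x_1,\dots,x_k)$.

Let $\sigma$ be a covered set of size $k$ in the input database $D$, with increasing enumeration $\bar a_\sigma$. Then $p(\bar a_\sigma)$ is not entailed if and only if $D\cup\{N(\bar a_\sigma)\}$ is consistent with $\varphi$. By Lemma 3.3, this holds if and only if some homomorphism $K(D)\to B$ maps $\sigma$ into $\nu$. By Proposition 4.3, it suffices to show that $\nu$ is absorbing.

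Fix $n\ge1$. Tuples in $B^n$ whose entries have different sizes occur in no fact, and can be mapped as required. The other tuples form a complex. Let $X$ be one of its connected components, and take $D_X$, $\mathcal F$, $\lambda$ from Lemma 3.4. Call $\sigma\in\mathcal F$ *marked* if $\lambda(\sigma)$ has an entry in $\nu$.

Composing $\lambda$ with a projection shows that $D_X$ is consistent with $\varphi$. For each marked $\sigma$, a suitable projection shows the same for $D_X\cup\{N(\bar a_\sigma)\}$. Let $D^+$ be $D_X$ together with all these facts.

The symbol $N$ occurs neither in $\mathcal O$ nor in $p$. So for every fact $N(\bar a)$ of $D^+$, some model of $\mathcal O$ and $D^+$ falsifies $p(\bar a)$. By Lemma 4.2, one model falsifies all of them. Restricting $N$ to the facts of $D^+$ turns it into a model of $\varphi$.

The types in this model give a homomorphism $K(D_X,\mathcal F)\to B$ that sends all marked sets into $\nu$. Lemma 3.4 turns it into a homomorphism $X\to B$ that sends into $\nu$ every tuple with an entry in $\nu$. Combining the components gives the required polymorphism. ∎

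### B.4 Proof of Proposition 4.5

**The construction.** Let $q$ have $\ell$ atoms, and let $\Sigma$ be the set of symbols in $\mathcal O$, $\mathbf S$, and $q$. We consider queries over $\Sigma$ with between one and $3\ell$ atoms. The ontology $\mathcal O'$ has the following guarded TGDs, where the symbols $A_p$ and $A_t$ are fresh:

- $A_p(\bar x)\to p(\bar x)$ for each such rooted query $p$;
- $A_t(x)\to t$ for each such Boolean, connected, acyclic CQ $t$.

The schema $\mathbf S'$ extends $\mathbf S$ by the fresh symbols. The database $D'$ extends $D$ in two ways. It contains $A_p(\bar a)$ whenever $\bar a$ enumerates a covered set in increasing order and $p(\bar a)$ is entailed. It contains $A_t(a)$ for all $a\in\mathrm{adom}(D)$ whenever $t$ is entailed. So $D'$ has linear size. By Proposition 4.4 and Theorem 3.1, it can be computed in almost linear time.

Let $q'$ be a Boolean CQ over $\Sigma$ with at most $\ell$ atoms and with constants from $\mathrm{adom}(D)$. We prove that $\mathcal O$ and $D$ entail $q'$ if and only if $\mathcal O'$ and $D'$ do. This gives the statement about complete and partial answers.

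Every model of $\mathcal O$ and $D$ becomes a model of $\mathcal O'$ and $D'$ when we add the new facts of $D'$. This proves the "if" direction.

**The converse.** By Lemma 4.2 and compactness, there is a model $I$ of $\mathcal O$ and $D$ in which a rooted query over $\Sigma$, of any size, holds at a tuple over $\mathrm{adom}(D)$ only if it is entailed there.

We use the forest model property of uGF [21], which is obtained by guarded unravelling. It gives a model $J$ of $\mathcal O$ and $D$ with a homomorphism to $I$ that fixes $\mathrm{adom}(D)$. The model $J$ is a union of pieces $J_G$, indexed by covered sets $G$ of $D$, such that:

- the database constants in $J_G$ are those in $G$, and different pieces share only database constants;
- $J_G$ has a tree decomposition with root bag $G$, in which adjacent bags intersect and every other bag is a singleton or the set of elements of a fact, called its *guard*.

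Suppose that $\mathcal O$ and $D$ entail $q'$, and take a match of $q'$ in $J$. Consider a piece $J_G$ that contains facts used by the match. For each of these facts choose a node whose bag contains it. Add the root, and close under least common ancestors. This gives at most $2\ell$ nodes besides the root.

Let $p_G$ be the query formed by the used facts and the guards of the chosen non-root nodes, with the elements of $G$ as answer variables. It has at most $3\ell$ atoms. The chosen nodes inherit a tree decomposition, so $p_G$ is acyclic after adding an atom on $G$.

If we also add the guards of all nodes on the paths to the root, we get a rooted query that implies $p_G$. This query holds at $G$ in $J$, hence in $I$, and hence it is entailed. So $p_G$ is entailed at $G$.

The query $p_G$ splits into a rooted query and some Boolean, connected, acyclic CQs, which share no variables. Each part is entailed and has at most $3\ell$ atoms. By the definition of $D'$, every model of $\mathcal O'$ and $D'$ therefore satisfies $p_G$ at $G$. Different pieces share only database constants, so these matches combine into a match of $q'$.

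**Rewritability.** For a covered tuple $\bar a$, the query $p(\bar a)$ is entailed if and only if $D\cup\{N(\bar a)\}$ entails $\exists\bar x\,(N(\bar x)\wedge p(\bar x))$, where $N$ is fresh. By tameness, Datalog can decide this, carrying $\bar a$ along as parameters. Tameness also gives programs for the symbols $A_t$.

This defines $A_p$ on all covered tuples, not only on increasing ones. The additional facts record entailed queries, so they do not affect the argument above.

The OMQ $Q'$ has a UCQ rewriting, because its TGDs have single-atom bodies and are not recursive. We compose this rewriting with the programs above. Finally, we add rules that return all tuples when $D$ is inconsistent, a condition that is Datalog-definable by tameness. The result is a Datalog rewriting of $Q$. ∎
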